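# Entangled Agents that May Die: Rational Homology Governs Approximate Agreement with a Correct Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topological lower bounds for crash-prone agents assume that a decision is a function of a view. The knowledge gain argument of Goubault, Ledent and Rajsbaum needs less, and also constrains agents that share quantum entanglement. We determine what such agents can achieve for approximate agreement on graphs and simplicial complexes. Protocols have zero error and a fixed number of rounds, and at most $t<n/2$ of the $n$ agents fail. Let $\kappa-1$ be the least degree in which one of the complexes of allowed outputs has non-zero reduced rational homology. The synchronous round complexity is $\lfloor t/\kappa\rfloor+O(1)$, with a constant depending only on the task. In asynchronous rounds, the task is solvable exactly when $t<\kappa$. The lower bounds hold for all no-signalling protocols. Classically the same questions are governed by homotopy groups. Thus entanglement makes an undecidable solvability problem decidable, and on some fixed graphs it reduces $t/2$ rounds to a constant. The main ingredient is a constant-round entangled protocol, assuming a correct majority, for every colourless task with rationally acyclic carriers.

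## 1 Introduction

There are two general ways to prove that crash-prone agents cannot solve a task. The topological method shows that no simplicial map sends views to legal decisions [13]. The logical method exhibits something that the agents would have to know, but do not. Goubault, Ledent and Rajsbaum [11] brought the second method to systems with detectable crashes, whose simplicial models are impure. They proved a *knowledge gain* theorem for these models, with the aim of reaching tasks such as set agreement, where higher-dimensional topology matters.

**From decision maps to correlated decisions.** The proof of knowledge gain never uses that a view *determines* a decision. It only uses that a decision which is possible for an agent in one world is possible in every world that the agent considers possible. This remains true for agents who measure a shared entangled state.

So the distance between knowledge and topology has an operational meaning. An obstruction that rests on indistinguishability alone binds entangled agents, while other topological obstructions might not. We ask which obstructions survive.

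**Approximate agreement and its topology.** We answer this question for approximate agreement on a complex $K$. Agents start on vertices of $K$ and must end on a common simplex, subject to a validity condition. The family includes set agreement and the usual forms of approximate agreement on graphs [2, 18].

Its classical theory was recently completed by Rybicki and Verbitsky [23], who proved a conjecture of Ledent [18]. In the basic version, the task is $t$-resiliently solvable in an asynchronous system if and only if $K$ is $(t-1)$-connected. This condition is undecidable for $t\ge2$. They also show that if $K$ is not $(k-1)$-connected, then synchronous protocols need at least $t/k$ rounds, provided $k<t<n-k$.

**Contributions.** We consider protocols with prior entanglement, classical messages, zero error and a fixed number of rounds. Under these requirements, classical randomness is useless. We show that, for $t<n/2$, entanglement replaces homotopy by rational homology, in every dimension.

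- The synchronous round complexity of every approximate agreement task is $\lfloor t/\kappa\rfloor+O(1)$, where $\kappa$ is its rational index (Definition 2). In asynchronous rounds it is solvable exactly when $t<\kappa$. This is Theorem 17.
- The upper bounds come from a result on arbitrary colourless tasks. If the carriers are rationally acyclic in the appropriate range, a constant number of rounds suffices (Theorem 16). The fundamental groups of the carriers are not otherwise restricted.
- The lower bounds come from a probabilistic form of knowledge gain (Theorem 8), and hold for every no-signalling protocol. In particular, $k$-set agreement still needs $\lfloor t/k\rfloor+1$ synchronous rounds when $n\ge t+k+1$.

For these tasks, then, arguments from indistinguishability alone are exactly as strong as quantum mechanics permits, up to an additive constant in the number of rounds. Torsion, and fundamental groups that homology does not see, obstruct only classical agents.

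The upper bound works as follows. We read two quantum paradoxes as solutions of systems of equations over homotopy groups. Adjoining formal solutions enlarges the output complex, and finitely many enlargements contract any rationally acyclic complex (Section 4). A majority of entangled agents can then undo each enlargement (Section 5).

**Related work.** Logical obstructions to set agreement were given by Yagi and Nishimura [26], and their limits were studied by Hoshino [16]. Nakai, Muramatsu and Nishimura [20] treated one-round synchronous consensus. Our obstruction is a chain map, in the style of algebraic spans [14], rather than a formula. No-signalling lower bounds for failure-free networks go back to [9], and we use the view of no-signalling as agreement of marginals from [1].

Quantum protocols are known to reach Byzantine agreement in constant *expected* time [3], and to elect a leader exactly in anonymous networks [25]. We know of no earlier published characterization of the round complexity of these crash-tolerant tasks with entanglement.

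Several ingredients are borrowed:

- the paradoxes of Peres [22] and of Greenberger, Horne and Zeilinger (GHZ) [19], the latter in a qudit form as in [24];
- quantum solutions of equations, which come from linear system games [6] and were related to homotopy by Okay and Raussendorf [21];
- the commutator trick of picture-hanging puzzles [7];
- quantum secret sharing [5] and gate teleportation [10].

The enlargements are in the spirit of Quillen's plus construction.

## 2 Background on tasks, simplicial models and entangled protocols

**Tasks.** All complexes are finite. We write $\tilde H_i$ for reduced homology with rational coefficients. A non-empty complex is *rationally acyclic* if all its groups $\tilde H_i$ vanish. We use standard algebraic topology as in [12].

**Definition 1.** A *colourless task* $(\mathcal I,\mathcal O,\Delta)$ consists of two simplicial complexes and a monotone map $\Delta$ from simplexes of $\mathcal I$ to non-empty subcomplexes of $\mathcal O$, the *carriers*. When the set of inputs is $\sigma$, the set of decisions must be a simplex of $\Delta(\sigma)$.

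**Definition 2.** Let $K$ be a simplicial complex on a vertex set $V$. Fix a family of *convex* subsets of $V$ that contains $V$ and is closed under intersection. Write $\langle\sigma\rangle$ for the least convex superset of $\sigma$. In the associated *approximate agreement task* [23]:

- $\mathcal I$ consists of all non-empty subsets of $V$, and $\mathcal O=K$;
- if $\sigma\in K$, then $\Delta(\sigma)$ consists of the faces of $\sigma$;
- otherwise, $\Delta(\sigma)$ is the subcomplex of $K$ induced on $\langle\sigma\rangle$.

The *rational index* $\kappa$ is the least $k\ge1$ such that $\tilde H_{k-1}(\Delta(\sigma))\neq0$ for some $\sigma$. If there is no such $k$, we put $\kappa=\infty$ and $\lfloor t/\kappa\rfloor=0$.

**Example 3.** Take for $K$ the clique complex of a graph. If only $V$ is convex, we get *clique agreement*. Convexity for induced paths or shortest paths gives *monophonic* or *geodesic agreement*. If instead $K$ consists of the sets of at most $k<|V|$ values, and all sets are convex, we get $k$-set agreement, with $\kappa=k$.

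Our running example is clique agreement on the graph of the barycentric subdivision of a triangulated projective plane. Its clique complex has fundamental group $\mathbb Z/2$, but is rationally acyclic. So $\kappa=\infty$.

**Worlds and views.** There are $n$ agents, who send messages to everyone in each round. We consider the two round-based models of [15].

- In the *synchronous* model, at most $t$ agents crash. An agent that crashes in a round reaches an arbitrary subset of the others, and is dead afterwards.
- In the *asynchronous* model, each agent hears in each round from an arbitrary set of at least $n-t$ agents, including itself.

Fix a number $r$ of rounds. A *world* specifies the inputs and who hears from whom in each round. The *view* of a live agent is the part of the world in its causal past. As in [11], we write $w\sim_a w'$ when $a$ is alive in both worlds and has the same view in them.

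The views of the live agents of a world span a simplex. For a set $\sigma$ of values, let $\mathcal P(\sigma)$ be the possibly impure complex generated by the worlds whose inputs lie in $\sigma$.

**Theorem 4** (Herlihy, Rajsbaum and Tuttle [15]). *Let $\sigma$ be non-empty. In the asynchronous model, $\mathcal P(\sigma)$ is $(t-1)$-connected. In the synchronous model, if $rk\le t$ and $n\ge(r+1)k+1$, the subcomplex of $\mathcal P(\sigma)$ generated by the worlds with at most $k$ crashes per round is $(k-1)$-connected.*

See [8] for a recent detailed treatment of the synchronous connectivity argument.

**Entangled protocols.** In an *entangled protocol*, the agents share a finite-dimensional quantum state that does not depend on the inputs. In each round, an agent applies operations and measurements to its own part, chosen according to its classical history, and sends classical messages. After a fixed number of rounds, the live agents decide.

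The protocol *solves* a task if, in every world, the decisions are legal with probability $1$. It is then also correct against an adversary who sees all outcomes, since every history produced by such an adversary has positive probability in some fixed world. A classical randomized protocol with this guarantee can be made deterministic by fixing its coins.

## 3 Knowledge gain for correlated decisions

We first isolate the only property of entangled protocols that the lower bounds need.

**Definition 5.** A *no-signalling protocol* assigns to each world $w$ a probability distribution $\mu_w$ on the decisions of its live agents. We require that, whenever $w\sim_a w'$ for all agents $a$ of a set $B$, the marginals of $\mu_w$ and $\mu_{w'}$ on $B$ are equal.

In epistemic terms, the distribution of the decisions of a group is distributed knowledge in that group.

**Proposition 6.** *Every entangled protocol is no-signalling.*

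*Proof.* Consider the steps in the causal past of the members of $B$. These steps, their inputs and the deliveries between them are the same in $w$ and $w'$. No other step sends them a message or precedes one of them at the same agent. Operations of different agents commute, so all other steps can be postponed to the end. There they do not affect the distribution of the earlier outcomes. ∎

**Remark 7.** The knowledge gain theorem of [11] extends to no-signalling protocols that solve a colourless task. Let the task model consist of all legal pairs $y$ of an input vector and a decision vector, with atoms describing the inputs. Relate $w$ to $y$ when the inputs coincide and the decisions of the live agents in $y$ have positive probability under $\mu_w$.

Suppose that $w$ is related to $y$ and $w\sim_a w'$. The decision of $a$ in $y$ has positive probability under $\mu_{w'}$. So $w'$ is related to some $y'\sim_a y$, where dead agents copy a live agent's decision. By induction on formulas, every guarded positive formula true at $y$ is true at $w$.

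Keeping the probabilities, and not only their supports, gives an obstruction in every dimension. Below, $C_*$ denotes oriented chains with real coefficients, and $\mathcal I^{(k)}$ is the $k$-skeleton of $\mathcal I$.

**Theorem 8.** *Let $k\ge1$, and suppose that a no-signalling protocol solves a colourless task in one of the following settings:*

1. *the model is asynchronous and $k\le t$;*
2. *the model is synchronous, $n\ge t+k+1$, and there are at most $\lfloor t/k\rfloor$ rounds.*

*Then there is an augmentation-preserving chain map $\varphi:C_*(\mathcal I^{(k)})\to C_*(\mathcal O)$ with $\varphi(\sigma)\in C_*(\Delta(\sigma))$ for all $\sigma$. If the task is an approximate agreement task, then $\kappa>k$.*

*Proof.* Theorem 4 gives $(k-1)$-connected complexes $\mathcal P'(\sigma)\subseteq\mathcal P(\sigma)$, monotone in $\sigma$. By induction on dimension, we obtain an augmentation-preserving chain map $\theta$ on $C_*(\mathcal I^{(k)})$ with $\theta(\sigma)\in C_*(\mathcal P'(\sigma))$.

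By Definition 5, each simplex $x=[x_0,\dots,x_j]$ of views has a well-defined distribution $\mu_x$ of decisions. Put
$$\mu_*[x_0,\dots,x_j]=\sum_{d_0,\dots,d_j}\mu_x(d_0,\dots,d_j)\,[d_0,\dots,d_j],$$
where a bracket with a repeated vertex is zero. The distribution of a face of $x$ is the corresponding marginal of $\mu_x$. Hence $\mu_*$ commutes with the boundary and preserves the augmentation. Since the protocol is correct, $\mu_*$ sends chains of $\mathcal P(\sigma)$ to chains of $\Delta(\sigma)$. Take $\varphi=\mu_*\theta$.

Now consider approximate agreement. For $\tau\in K$ of dimension at most $k$, the chain $\varphi(\tau)$ is a multiple of $\tau$. Induction on dimension, comparing boundaries, gives $\varphi(\tau)=\tau$.

Let $z$ be a reduced cycle of degree less than $k$ in $\Delta(\sigma)$. We show that it bounds there. This is clear if $\sigma\in K$. Otherwise let $\rho=\langle\sigma\rangle$, so that $\Delta(\rho)=\Delta(\sigma)$. We have $z=\partial c$ for some chain $c$ of the full simplex on $\rho$. Thus $z=\varphi(z)=\partial\varphi(c)$, and $\varphi(c)$ lies in $\Delta(\sigma)$. Real and rational homology vanish together, so $\kappa>k$. ∎

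In particular, the $\lfloor t/k\rfloor+1$ bound for $k$-set agreement [4] holds for all no-signalling protocols when $n\ge t+k+1$. No majority is needed in this section.

## 4 Quantum solutions of equations and acyclic complexes

This section does not involve agents. We show that a rationally acyclic complex can be contracted by adjoining solutions to equations that quantum measurements can satisfy.

### 4.1 Two experiments

An *experiment* consists of a state and finitely many measurements, called *tests*, some pairs of which are declared *compatible*. Every test is compatible with itself, and compatible tests commute. An assignment of outcomes to pairwise compatible tests is *possible* if it has positive probability. A restriction of a possible assignment is possible.

**The Peres experiment.** The state is $\psi=\frac12(|00\rangle+|01\rangle+|10\rangle-|11\rangle)$. With $\mathsf X,\mathsf Z$ the Pauli matrices, the tests are
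$$\begin{array}{lll}A_1=\mathsf Z\otimes I,&A_2=I\otimes\mathsf Z,&A_3=\mathsf Z\otimes\mathsf Z,\\ A_1'=I\otimes\mathsf X,&A_2'=\mathsf X\otimes I,&A_3'=-\mathsf X\otimes\mathsf X.\end{array}$$
Two tests are compatible when they commute. We write their eigenvalues as $(-1)^{s_i}$ and $(-1)^{s_i'}$.

We have $A_1A_2A_3=I$ and $A'_1A'_2A'_3=-I$. The operators $A_1A_1'$ and $A_2A_2'$ fix $\psi$, and so does their product, which is $A_3A_3'$. Therefore possible outcomes satisfy each of the following, whenever the tests that it mentions are measured:
$$s_1+s_2+s_3\text{ is even},\qquad s_i=s_i',\qquad s_1'+s_2'+s_3'\text{ is odd}.\tag{1}$$

**The GHZ experiment modulo a prime $p$.** Let $\zeta=e^{2\pi i/p^2}$. The state is $p^{-1/2}\sum_{j=0}^{p-1}|jjj\rangle$, on three qudits. For $q\in\{1,2,3\}$ and $|k|<p$, the test $(q,k)$ acts on qudit $q$. It applies $|j\rangle\mapsto\zeta^{kj}|j\rangle$, for $0\le j<p$, and then measures in the Fourier basis $p^{-1/2}\sum_j\zeta^{paj}|j\rangle$. Its outcome is $a\in\{0,\dots,p-1\}$. Distinct tests are compatible when they act on different qudits.

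For tests $(1,k_1),(2,k_2),(3,k_3)$, the amplitude of the outcomes $(a,b,c)$ is proportional to $\sum_j\zeta^{(k_1+k_2+k_3-p(a+b+c))j}$. So possible outcomes satisfy
$$k_1+k_2+k_3=pm\quad\Longrightarrow\quad a+b+c\equiv m\pmod p.\tag{2}$$

### 4.2 Equations over homotopy groups

Let $X$ be a connected finite CW complex with a base vertex, and let $j\ge1$. Consider a finite system $\Sigma$ of equations over $\pi_j(X)$. Each equation sets a word in unknowns and constants equal to the identity, and each unknown occurs in some equation.

We form $X[\Sigma]\supseteq X$ in two steps. First, wedge on a $j$-sphere $S_u$ for each unknown $u$. Then, for each equation, attach a $(j+1)$-cell along a cellular map that spells its word. By construction, the classes of the spheres $S_u$ solve $\Sigma$ in $\pi_j(X[\Sigma])$.

**Definition 9.** A *quantum solution* of $\Sigma$ consists of one of the above experiments and, for each unknown $u$, a set of tests and a function $g_u$ from their outcomes to $\pi_j(X)$. For each equation, we require that:

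- the tests of its unknowns are pairwise compatible;
- for every possible outcome of these tests, the values $g_u$ satisfy the equation.

If $\Sigma$ has a quantum solution, we call $X[\Sigma]$ an *elementary extension* of $X$. An *extension* is the result of finitely many successive elementary extensions, in any dimensions.

A system with a quantum solution need not have an ordinary one. This is what makes extensions useful.

**Proposition 10.**

1. *For $\alpha_1,\alpha_2,\alpha_3\in\pi_1(X)$, the commutator $[[\alpha_1,\alpha_2],\alpha_3]$ becomes trivial in some extension.*
2. *For $j\ge1$, every $\alpha\in\pi_j(X)$ of finite order becomes trivial in some extension.*
3. *For $j\ge2$ and $m\ge1$, every $\alpha\in\pi_j(X)$ becomes divisible by $m$ in some extension.*

*Proof.* **(1)** Take unknowns $u_{i,b}$ and $u'_{i,b}$, for $i\in\{1,2,3\}$ and $b\in\{0,1\}$. Let
$$W(u)=\prod_{b_1+b_2+b_3\text{ odd}}[[u_{1,b_1},u_{2,b_2}],u_{3,b_3}],$$
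with the four factors in any fixed order. The system is
$$W(u)=1,\qquad u_{i,b}=u'_{i,b}\ \text{ for all }i,b,\qquad W(u')=[[\alpha_1,\alpha_2],\alpha_3].$$
It clearly forces the commutator to be trivial.

For the quantum solution, use the Peres experiment. Give $u_{i,b}$ the test $A_i$, and the value $\alpha_i$ if $s_i=b$ and $1$ otherwise. Define $u'_{i,b}$ in the same way from $A_i'$. The tests within each equation commute.

The factor of $W(u)$ indexed by $(b_1,b_2,b_3)$ has a trivial entry, and so is trivial, unless this triple equals $(s_1,s_2,s_3)$. By (1), the triple $s$ has even sum, so $W(u)=1$. The triple $s'$ has odd sum, so exactly one factor of $W(u')$ remains, and it equals $[[\alpha_1,\alpha_2],\alpha_3]$. The middle equations hold because $s_i=s_i'$.

**(2)** It suffices to treat elements of prime order $p$, since killing a power of $\alpha$ of prime order lowers the order of $\alpha$. Take unknowns $y_0,y_1$, and $x_i,z_i$ for $0\le i<p$. Write $z_p=z_0$. Let $\epsilon_i=1$ for $i=p-1$, and $\epsilon_i=0$ otherwise. The system is
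$$y_0x_iz_i=1,\qquad x_iy_1z_{i+1}=\alpha^{\epsilon_i},\qquad y_0^p=1,\qquad y_1^p=1.$$
Eliminating $x_i$ gives $y_0^{-1}z_i^{-1}y_1=\alpha^{\epsilon_i}z_{i+1}^{-1}$. Applying this for $i=0,\dots,p-1$ gives $y_0^{-p}z_0^{-1}y_1^{p}=\alpha z_0^{-1}$. So the system forces $\alpha=1$.

For the quantum solution, use the GHZ experiment modulo $p$. Let $a_i$, $b_l$ and $c_i$ be the outcomes of the tests $(1,i)$, $(2,l)$ and $(3,-i)$, for $0\le i<p$ and $l\in\{0,1\}$. Put $c_p=c_0$. Each equation involves at most one test per qudit. By (2), possible outcomes satisfy
$$a_i+b_0+c_i\equiv0,\qquad a_i+b_1+c_{i+1}\equiv\epsilon_i\pmod p.\tag{3}$$
So the values $x_i=\alpha^{a_i}$, $y_l=\alpha^{b_l}$ and $z_i=\alpha^{c_i}$ satisfy each equation.

**(3)** It suffices to treat a prime $m=p$. The group is abelian, and we write it additively. With further unknowns $r_i$ and $r_i'$, take the system
$$y_0+x_i+z_i=p\,r_i,\qquad x_i+y_1+z_{i+1}=\epsilon_i\alpha+p\,r_i'.$$
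Subtracting the sum of the first family from the sum of the second gives
$$\alpha=p\Big(y_1-y_0+\sum_i(r_i-r_i')\Big).$$
For the quantum solution, take $x_i=a_i\alpha$, $y_l=b_l\alpha$ and $z_i=c_i\alpha$ as before. Give $r_i$ and $r_i'$ the three tests of their own equation, and the values
$$r_i=\frac{a_i+b_0+c_i}{p}\,\alpha,\qquad r_i'=\frac{a_i+b_1+c_{i+1}-\epsilon_i}{p}\,\alpha.$$
By (3), the coefficients are integers for all possible outcomes. On impossible outcomes we use the value $0$. ∎

### 4.3 Contracting rationally acyclic complexes

**Theorem 11.** *Every rationally acyclic simplicial complex $Y$ has an extension $X$ such that the inclusion $Y\to X$ is null-homotopic.*

*Proof.* We extend $X$ repeatedly, starting from $X=Y$. We show by induction on $j$ that the inclusion can be made null-homotopic on the skeleton $Y^{(j)}$. This property persists under further extensions.

*The fundamental group.* Let $g_1,\dots,g_N$ generate $\pi_1(Y)$. By Proposition 10(1), we can kill all the elements $[[g_a,g_b],g_c]$. Let $\Gamma$ be the image of $\pi_1(Y)$ in the resulting $\pi_1(X)$. The commutators $[g_a,g_b]$ are central in $\Gamma$, and they generate $[\Gamma,\Gamma]$.

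The abelianization of $\Gamma$ is a quotient of the finite group $H_1(Y;\mathbb Z)$. So for some $m\geq 1$, every $g_a^m$ lies in $[\Gamma,\Gamma]$ and is central. Then $[g_a,g_b]^m=[g_a^m,g_b]=1$. It follows that $[\Gamma,\Gamma]$ is finite, and so is $\Gamma$.

By Proposition 10(2), we can kill every element of $\Gamma$. The inclusion is then null-homotopic on $Y^{(1)}$.

*Higher skeleta.* Let $j\ge2$, and suppose that the inclusion is null-homotopic on $Y^{(j-1)}$. By homotopy extension, it is homotopic to a map $f$ that sends $Y^{(j-1)}$ to the base point.

Each oriented $j$-simplex now defines an element of $\pi_j(X)$. Since $f$ is defined on the $(j+1)$-simplexes, these elements form a cocycle $c\in C^j(Y;\pi_j(X))$. By elementary obstruction theory [12, §4.3], $f$ is null-homotopic on $Y^{(j)}$ if $c$ is a coboundary. The coefficients are untwisted, because $f$ is constant on $Y^{(1)}$.

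The augmented rational chain complex of $Y$ is contractible. Clearing denominators in a contraction gives an integer $m\ge1$ and an integral map $h$ of degree one with $\partial h+h\partial=m\cdot\mathrm{id}$. As $c\partial=0$, we get
$$mc=\delta b,\qquad\text{where } b=ch\in C^{j-1}(Y;\pi_j(X)).$$
Apply Proposition 10(3) to the finitely many values of $b$ on simplexes. In an extension, we then have $b=mb'$ for some cochain $b'$. The values of $c-\delta b'$ are annihilated by $m$. By Proposition 10(2), they vanish in a further extension, where therefore $c=\delta b'$.

The induction ends at $j=\dim Y$. ∎

**Example 12.** For the projective plane, killing the generator of the fundamental group is not enough. The next obstruction lies in $H^2(\mathbb{RP}^2;\pi_2(X))=\pi_2(X)/2\pi_2(X)$. It disappears once we adjoin a half of an element that represents it.

## 5 Protocols for agents that may die

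From now on $t<n/2$. We use only one consequence of this, valid in both models: an agent that completes a round has heard from a *majority*, that is, from more than $n/2$ agents.

A *constant-round* protocol is a family of protocols, one for each $n$, whose number of rounds does not depend on $n$ or $t$. Points of a metric space are *$\delta$-close* if their pairwise distances are at most $\delta$.

### 5.1 Measuring with a majority

The agents cannot afford to agree on which tests to perform. We show that approximate agreement on this choice is enough.

**Lemma 13.** *For each experiment there are an integer $L$ and, for every $n$, an $L$-round entangled protocol with the following property. Suppose that each live agent $a$ holds a grade $h_a(e)\in\{0,\dots,L+1\}$ for each test $e$, such that:*

- *$|h_a(e)-h_b(e)|\le1$ for all $a,b,e$;*
- *the tests that have a positive grade at some agent are pairwise compatible.*

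*Then every surviving agent with $h_a(e)=L+1$ obtains an outcome for $e$. Agents that obtain an outcome for the same test obtain the same one. Together, the outcomes obtained form a possible assignment.*

*Proof.* **The code.** A qudit of prime dimension $p$ is encoded in a block with one share $(M,a)$ for each majority $M$ and each $a\in M$. This share is held by $a$. Up to normalization, the encoding is
$$\mathrm{Enc}\,|j\rangle=\sum_{(v_M):\ \sum_M v_M=j}\ \bigotimes_{M}\bigotimes_{a\in M}|v_M\rangle,$$
with arithmetic modulo $p$. It has three properties.

(a) Applying $|j,l\rangle\mapsto|j,l-j\rangle$ share by share to two blocks applies this gate to the encoded qudits.

(b) Measuring all shares of a block in the computational basis measures the encoded qudit, and reveals only a uniformly random decomposition of the outcome in addition. Any majority can decode the outcome, since it meets every $M$ and so learns every $v_M$.

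(c) Let $\mathsf X$ be the shift and $\mathsf Z$ the phase operator, and let $N$ be a majority. Let $\mathsf X^N$ shift all the shares $(N,a)$. Let $\mathsf Z^N$ apply $\mathsf Z$ to one share $(M,a)$ with $a\in N$, for each $M$. Both operators act only on shares held by $N$, and
$$\mathsf X^N\,\mathrm{Enc}=\mathrm{Enc}\,\mathsf X,\qquad \mathsf Z^N\,\mathrm{Enc}=\mathrm{Enc}\,\mathsf Z.$$

We first describe each test as a sequence of $L$ steps, assuming that all $n$ agents perform them.

**Peres tests.** Here $L=1$, and the agents share the encoding of $\psi$. For a test $e$, each agent measures the operator $e$ on each of its pairs of corresponding shares of the two blocks. We leave out the minus sign of $A_3'$ here, and restore it when decoding. For compatible tests, all these measurements commute.

By (c), any majority can multiply some of its outcomes to obtain the value of an operator that acts as $e$ on the code. So all majorities decode the same value, and the decoded values have the joint distribution of the experiment.

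**GHZ tests.** Here $L=2p+1$. We must apply a gate $|j\rangle\mapsto\zeta^{f(j)}|j\rangle$, for a function $f:\mathbb Z/p\to\mathbb Z/p^2$. Let $T$ be the translation $(Tf)(j)=f(j+1)$.

One step uses an encoded ancilla in the state $p^{-1/2}\sum_l\zeta^{f(l)}|l\rangle$. The agents subtract the data from the ancilla, by (a), and measure the ancilla, by (b). The outcome $o$ is uniform and independent of the data. The data receives the phase function $T^of$, so it remains to apply $(1-T^o)f$.

After $2p$ such steps, what remains is $\prod_{\ell=1}^{2p}(1-T^{o_\ell})f$. This is zero. Indeed, $1-T$ divides each factor, and $(1-T)^p\equiv1-T^p=0\pmod p$, so that $(1-T)^{2p}\equiv0\pmod{p^2}$.

The shared state contains the encoded GHZ state, and one encoded ancilla for each qudit, step and function $f$. In the last step, the agents measure their shares of the data in the Fourier basis. By (c), every majority decodes the same outcome, which is that of the test. Distinct compatible tests act on disjoint blocks.

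**The protocol.** In round $\ell$, agent $a$ performs step $\ell$ of $e$ if $h_a(e)\ge\ell$, and broadcasts its outcomes. It decodes this step if $h_a(e)>\ell$.

Call step $\ell$ of $e$ *complete* if all agents have grade at least $\ell$ for $e$. Only complete steps are decoded. So an agent that decodes a step has received outcomes for it from a majority. Also, an agent that performs a step has decoded all earlier steps of the same test, as it must.

An incomplete step, if someone performs it, is the last step of that test that anyone performs. Its outcomes are never used, and it commutes with the operations of the other tests. We may therefore delete it without changing the distribution of the decoded values. We may likewise let dead agents continue to perform the complete steps on their own shares, silently.

By induction on $\ell$, all $n$ agents now perform the same steps, and all decoded values are those of the failure-free procedure described above. This proves the lemma. ∎

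### 5.2 Undoing an extension

An elementary extension usually has no continuous retraction onto the original complex. Entangled agents can nevertheless behave as though it had one. We fix a metric on each complex.

**Proposition 14.** *Let $X[\Sigma]$ be an elementary extension of a subcomplex $X$ of a finite CW complex $Z$, and let $Z'=Z\cup_XX[\Sigma]$. For every $\varepsilon>0$ there are $\delta>0$, independent of $n$, and a constant-round entangled protocol that turns $\delta$-close points of $Z'$ into $\varepsilon$-close points of $Z$. An agent that starts in $Z$ keeps its point. Every other surviving agent ends in $X$.*

*Proof.* **Regions.** For each unknown $u$, choose an open disc $D_u\subset S_u$ whose closure avoids the base point. Identify the cell of each equation $E$ with the unit ball, and let $\phi_E$ be its attaching map. The *tests of $E$* are those of its unknowns.

Let $R_u$ be the union of $D_u$ and, for each equation $E$ containing $u$, the points $x$ of the open cell of $E$ such that
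$$|x|<2/3\quad\text{or}\quad\phi_E(x/|x|)\in D_u.$$
The set $R_u$ is open in $Z'$, and its closure avoids $Z$. The closures of $R_u$ and $R_{u'}$ are disjoint unless $u$ and $u'$ occur in a common equation.

For a test $e$, let $R_e$ be the union of the $R_u$ over the unknowns $u$ that use $e$. We discard unused tests. By Definition 9, incompatible tests have regions with disjoint closures.

**Maps.** For each $u$ and each value of $g_u$, fix a map $S_u\to X$ that represents this value and sends the complement of $D_u$ to the base point.

Let $\omega$ assign an outcome to every test. Let $Z'_\omega$ be obtained from $Z'$ by removing the ball $|x|<1/2$ from the cell of each equation on whose tests $\omega$ is impossible. It is compact. Define a continuous map $F_\omega:Z'_\omega\to Z$ as follows.

- On $Z$, it is the identity.
- On $S_u$, it is the map fixed for $g_u(\omega)$.
- On the part $|x|\ge1/2$ of the cell of $E$, it is $x\mapsto F_\omega(\phi_E(x/|x|))$.
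- If $\omega$ is possible on the tests of $E$, then the values $g_u(\omega)$ satisfy $E$. So $F_\omega\phi_E$ is null-homotopic in $X$, and we extend $F_\omega$ over the ball $|x|\le1/2$, with values in $X$. We choose this extension as a function of the outcomes of the tests of $E$ only.

By construction, $F_\omega(x)$ depends only on $x$ and on the outcomes of the tests $e$ with $x\in R_e$.

**The protocol.** Let $L$ be as in Lemma 13. Choose $\delta$ so small that incompatible regions are more than $(2L+1)\delta$ apart, and that each of the finitely many maps $F_\omega$ sends $\delta$-close points to $\varepsilon$-close points. An agent at $x_a$ takes the grades
$$h_a(e)=\max\big(0,\ L+1-\lceil\operatorname{dist}(x_a,R_e)/\delta\rceil\big).$$
The grades of two agents differ by at most one. Two tests with positive grades have regions at distance at most $(2L+1)\delta$, so they are compatible.

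Lemma 13 therefore applies. Each surviving agent learns the outcomes of all tests whose region contains its point, and these outcomes are jointly possible. Extend them arbitrarily to one assignment $\omega$. Every surviving agent has $x_a\in Z'_\omega$, and can compute $F_\omega(x_a)$. It moves to this point. ∎

### 5.3 Tasks with acyclic carriers

We need one classical subroutine. It is a form of barycentric agreement [13], and is proved in Appendix A.

**Lemma 15.** *For every complex $\mathcal I$ and $\delta>0$, there is a constant-round deterministic protocol that turns inputs forming a simplex $\sigma\in\mathcal I$ into $\delta$-close points of $|\sigma|$.*

**Theorem 16.** *Let $(\mathcal I,\mathcal O,\Delta)$ be a colourless task such that $\tilde H_i(\Delta(\sigma))=0$ whenever $i<\dim\sigma$. If $t<n/2$, it is solved in both models by a constant-round entangled protocol.*

*Proof.* **Enlarging the task.** List the simplexes $\sigma_1,\dots,\sigma_N$ of $\mathcal I$ by non-decreasing dimension. Starting from $(\mathcal O_0,\Delta_0)=(\mathcal O,\Delta)$, we build simplicial complexes $\mathcal O_s$ with monotone carrier maps $\Delta_s$. We keep the rational homology of each carrier unchanged. At the same time we build a continuous map $f$ on $|\sigma_1|\cup\dots\cup|\sigma_s|$ that sends each $|\sigma_i|$ into $|\Delta_s(\sigma_i)|$.

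If $\sigma_s$ is a vertex, we map it to any vertex of its carrier and change nothing else.

Otherwise, let $d=\dim\sigma_s$ and $C=\Delta_{s-1}(\sigma_s)$. Since $\tilde H_{d-1}(C)=0$, we can choose $d$-simplexes of $C$ whose boundaries form a basis of the reduced rational $(d-1)$-cycles. Let $Y_s$ consist of these simplexes and the $(d-1)$-skeleton of $C$. It is rationally acyclic; such complexes are the higher-dimensional trees of [17].

Attach a cone on $Y_s$ to $\mathcal O_{s-1}$, and add this cone to the carrier of every $\tau\supseteq\sigma_s$. This defines $\mathcal O_s$ and $\Delta_s$. By Mayer–Vietoris, the rational homology of each carrier is unchanged.

By cellular approximation, the restriction of $f$ to the boundary of $\sigma_s$ is homotopic within $C$ to a map into $Y_s$. It is therefore null-homotopic in $\Delta_s(\sigma_s)$, and we extend $f$ over $\sigma_s$.

**Removing a cone.** Theorem 11 gives an extension $X_s$ of $Y_s$ in which $Y_s$ is null-homotopic. So the identity of $\mathcal O_{s-1}$ extends to a continuous map
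$$\mathcal O_s\longrightarrow\mathcal O_{s-1}\cup_{Y_s}X_s$$
that sends the cone into $X_s$. The agents apply this map to their points. Then they undo the elementary extensions that make up $X_s$, in reverse order, using Proposition 14.

A point of $\mathcal O_{s-1}$ never moves, and any other point ends in $Y_s$. A point of $\Delta_s(\tau)$ can lie outside $\mathcal O_{s-1}$ only if $\tau\supseteq\sigma_s$, in which case $Y_s\subseteq\Delta_{s-1}(\tau)$. So, for every $\tau$, points of $\Delta_s(\tau)$ end in $\Delta_{s-1}(\tau)$.

**The protocol.** Let $\sigma$ be the set of inputs. The agents run Lemma 15, apply $f$, and remove the cones in reverse order. Each use of Proposition 14 has its own shared state.

There are finitely many stages, and all maps are uniformly continuous. So we can choose the precisions backwards, in such a way that the final points of $|\Delta(\sigma)|$ differ by less than $1/\nu$ in each barycentric coordinate. Here $\nu$ is the number of vertices of $\mathcal O$.

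Each agent decides a vertex at which its point has a largest coordinate. This coordinate is at least $1/\nu$, so it is positive at the point of every other agent. All decisions are therefore vertices of the smallest simplex containing any one of the final points. That simplex belongs to $\Delta(\sigma)$.

The number of stages, the precisions and the lengths of the stages depend only on the task. ∎

### 5.4 The complexity of approximate agreement

We can now state the main result.

**Theorem 17.** *For every approximate agreement task, of rational index $\kappa$, there is a constant $c$ such that the following hold for all $n$ and all $t<n/2$.*

1. *In the synchronous model, an entangled protocol solves the task in $\lfloor t/\kappa\rfloor+c$ rounds. If $t\ge\kappa$, every no-signalling protocol needs more than $\lfloor t/\kappa\rfloor$ rounds.*
2. *In the asynchronous model, if $t<\kappa$, an entangled protocol solves the task in $c$ rounds. If $t\ge\kappa$, no no-signalling protocol solves it in any fixed number of rounds.*

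*Proof.* If $t\ge\kappa$, then $n\ge2t+1\ge t+\kappa+1$. Both lower bounds follow from Theorem 8 with $k=\kappa$.

For the upper bounds, restrict the task to sets of at most $\kappa$ input values. By the definition of $\kappa$, the restricted task satisfies the hypothesis of Theorem 16. If $\kappa=\infty$, we are done.

Otherwise, by monotonicity of $\Delta$, it suffices to reduce the inputs first to at most $\kappa$ of the original values. In the synchronous model, flooding the minimum value does this for all surviving agents in $\lfloor t/\kappa\rfloor+1$ rounds [4]. In the asynchronous model, one round suffices. Each agent adopts the input of the lowest-numbered agent that it hears, which leaves at most $t+1\le\kappa$ values. ∎

**Corollary 18.** *Consider the asynchronous model with $t<n/2$. It is decidable whether an entangled protocol solves clique, monophonic or geodesic agreement on a given graph. For clique agreement and fixed $t$, it is decidable in polynomial time.*

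*Proof.* The condition $t<\kappa$ is checked by computing ranks of rational boundary matrices. For clique agreement, only the cliques with at most $t+1$ vertices are involved. ∎

For classical protocols, all three problems are undecidable for each $t\ge2$ [23].

**Example 19.** Return to the graph of the projective plane, with $3\le t<n/2$. By [23], classical agents need at least $t/2$ synchronous rounds, and cannot solve clique agreement asynchronously. Entangled agents solve it in a constant number of rounds in both models.

The same holds for every graph whose clique complex is rationally acyclic but not simply connected. This includes complexes with no integral reduced homology at all, such as a punctured Poincaré sphere.

## 6 Conclusion

For approximate agreement with a correct majority, we have identified the part of topology that can be expressed through indistinguishability: it is rational homology. A probabilistic knowledge gain argument proves every lower bound that rational homology predicts. Entangled agents match these bounds up to an additive constant, and so get past all the remaining classical obstructions.

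Several questions remain. For general colourless tasks, Theorem 8 is necessary and Theorem 16 is sufficient, but we have no exact criterion between them. Our protocols need a majority to decode each measurement, and we do not know what happens in the synchronous model when $t\ge n/2$. We have not tried to economize on entanglement: our shared states have exponentially many qudits in $n$. Finally, it would be useful to have a finite axiomatic calculus for the probabilistic argument of Section 3, extending the logic of [11].

## A Proof of Lemma 15

Let $d=\dim\mathcal I$. We show that, in $d+1$ rounds, agents holding vertices of a simplex $\sigma$ can obtain faces of $\sigma$ that form a chain under inclusion. These faces are the vertices of a simplex of the barycentric subdivision of $\sigma$. The lemma follows by iteration, since the mesh of iterated subdivisions tends to zero.

Each agent holds a subset of $\sigma$, marked *open* or *closed*. Initially it holds its own vertex, as an open singleton. In each round it broadcasts its marked set, and then applies the first rule that fits.

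1. If it receives a closed set, it adopts one such set, still closed.
2. If all the sets that it receives are equal, it closes this set.
3. Otherwise, it holds the union of the received sets, as an open set.

A union of sets of size at least $\ell$, not all equal, has size at least $\ell+1$. So after round $\ell$, every open set has at least $\ell+1$ elements. After round $d+1$, all sets are closed.

Any two agents that complete a round have heard from a common sender, because majorities intersect. Hence two sets closed by rule 2 in the same round are equal. Moreover, if $\rho$ is closed by rule 2 in some round, every set that is open after that round contains $\rho$. So does every set closed by rule 2 in a later round. Since rule 1 only copies closed sets, the final sets form a chain. ∎
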